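# Large Batches Can Follow the Adam SDE to Order Four, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

The square root scaling rule lets Adam process a fixed amount of data in fewer, larger batches while staying close to the same stochastic differential equation (SDE). Malladi et al. (2022) proved that the weak error with $R$ batches is $O(1/R)$. We determine how far this rate can be improved. Among all algorithms that use the same $N$ stochastic gradients in $R$ rounds of parallel queries, the best worst-case error is of order $R^{-4+o(1)}+N^{-1}$. The upper bound comes from a splitting method that needs only the sum and the sum of squares of the gradients in each batch. The lower bound is information-theoretic and allows arbitrary query points, batch sizes and computation. Consequently, $N^{1/4+o(1)}$ rounds are necessary and sufficient to keep the accuracy guarantee of the $N$-step small-batch run.

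## 1 Introduction

A batch size scaling rule promises that a training run can be made more parallel without changing its outcome or its data budget. For Adam, Malladi et al. (2022) made this promise quantitative. They showed that a run with learning rate $\eta$ is within $O(\eta^2)$ of an SDE in the weak sense. If the batch is multiplied by $\kappa$ and the hyperparameters follow their square root rule, the SDE stays the same and the bound becomes $O(\kappa\eta^2)$. Each doubling of the batch therefore doubles the error bound.

Is this loss necessary? One could try another rule, a better integrator, or an algorithm that looks nothing like Adam. The usual theory of high-order SDE solvers does not settle the question, because it assumes exact coefficients and a separate source of Brownian noise. Here the only access to the loss is through noisy gradients, and their noise already accounts for all the randomness in the SDE.

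We find the optimal exponent. Write $N\asymp\eta^{-2}$ for the number of small batches and $R=N/\kappa$ for the number of rounds.

1. **Order four is attainable.** For every $\delta>0$, we construct a large-batch method with error $O(R^{-4+\delta}+N^{-1})$ (Theorem 4.3). It allows nonconvex losses and non-Gaussian, parameter-dependent, degenerate noise.
2. **No higher order is attainable.** Every algorithm with $N$ gradients and $R$ rounds has worst-case error at least $R^{-4}/\mathrm{polylog}(R)$, even with Gaussian noise in a fixed dimension (Theorem 5.1).
3. **Averaging the batch is what limits scaling rules.** Among algorithms that see only the mean gradient of each batch, the square root rule is already optimal (Proposition 6.1). Keeping the sum of squares raises the order from one to four. Keeping anything more cannot raise it further.

## 2 Preliminaries

Squares, square roots and quotients of vectors are taken coordinatewise, as is the product $\odot$. For operators, $[\mathcal X,\mathcal Y]=\mathcal X\mathcal Y-\mathcal Y\mathcal X$. A function inside a commutator acts by multiplication.

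### 2.1 Adam and Its SDE

We use the oracle of Malladi et al. (2022). A query at $\theta\in\mathbb R^d$ returns $g=\nabla f(\theta)+\sigma z$, where $z$ is fresh noise with mean zero and covariance $\Sigma(\theta)$. One query represents one small batch. Their version of Adam is

$$m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,\qquad \theta_{k+1}=\theta_k-\eta\,\frac{m_{k+1}/(1-\beta_1^{k+1})}{\sqrt{v_k/(1-\beta_2^k)}+\epsilon}.$$

The constants $c_i=(1-\beta_i)/\eta^2>0$, $\epsilon_0=\epsilon\eta\ge0$ and $\sigma\eta$ are held fixed. Each step advances time by $\eta^2$, and the comparison with the SDE begins after a fixed warm start $t_{\rm w}>0$.

We measure time from the end of the warm start. After rescaling time, $\theta$ and $\Sigma$, we may take the horizon and $\sigma\eta$ to be $1$. The run then has $N=\eta^{-2}$ steps of length $\tau=1/N$, and $\sigma=\sqrt N$.

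**Definition 2.1 (Adam SDE; Malladi et al., 2022, Definition 4.4).** Let $u=v/\sigma^2$, $\gamma_i(t)=1-e^{-c_i(t_{\rm w}+t)}$ and

$$a(t,u)=\frac{\sqrt{\gamma_2(t)}}{\gamma_1(t)\big(\sqrt u+\epsilon_0\sqrt{\gamma_2(t)}\big)}.$$

The SDE for the state $(\theta,m,u)$ on $0\le t\le1$ is

$$d\theta=-a(t,u)\odot m\,dt,\qquad dm=c_1(\nabla f(\theta)-m)\,dt+c_1\Sigma^{1/2}(\theta)\,dW,\qquad du=c_2(\operatorname{diag}\Sigma(\theta)-u)\,dt.$$

### 2.2 Assumptions

A *problem* is an oracle together with an initial state $(0,m_0,u_0)$, where $u_0>0$. Adam removes the scale of each gradient coordinate, so we state all bounds in the units of its initial preconditioner. Put

$$D=\operatorname{diag}(u_0)^{1/2},\qquad F=D^{-1}\nabla f,\qquad \bar z=D^{-1}z.$$

**Definition 2.2 (Problem Class).** Given positive numbers $K=(K_0,K_1,\dots)$, the class $\mathcal P(d,K)$ consists of the problems satisfying the following conditions.

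1. $|F(0)|,|D^{-1}m_0|\le K_0$, and $\|\nabla^jF\|_\infty\le K_j$ for $j\ge1$.
2. $\operatorname{Cov}\bar z=Q(\theta)Q(\theta)^\top$, where $Q$ has at most $2d$ columns and $\|\nabla^jQ\|_\infty\le K_j$ for $j\ge0$.
3. At every $\theta$, $\mathbb Ee^{\xi\cdot\bar z}\le e^{K_0|\xi|^2}$ for all $\xi$, and $|\mathbb E\bar z^{\otimes3}|\le K_0/\sigma$.

A *test function* is a function $\psi$ of $(\theta,D^{-1}m,D^{-2}u)$ with $\|\nabla^j\psi\|_\infty\le K_j$ for all $j\ge0$.

The third-moment bound is the low skewness condition of Malladi et al. We ask for sub-Gaussian noise and bounded derivatives of all orders, where they ask for polynomial bounds.

### 2.3 Large-Batch Methods and Their Error

**Definition 2.3 ($(N,R)$-Method).** An $(N,R)$-method is a randomized algorithm that makes at most $N$ queries in at most $R$ rounds and then outputs a state. The number and locations of the queries in a round may depend on all replies from earlier rounds. The algorithm knows the hyperparameters, the class and the initial state. Its only access to $f$ and $\Sigma$ is through the oracle.

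Its *error* is the supremum, over problems in $\mathcal P(d,K)$ and test functions $\psi$, of

$$\big|\mathbb E\psi(\text{output})-\mathbb E\psi(\text{SDE state at time }1)\big|.$$

We write $\mathcal E(N,R)$ for the infimum of the error over all $(N,R)$-methods.

In this language, Theorems 4.5 and 5.3 of Malladi et al. give error $O(1/N)$ for the small-batch run and $O(1/R)$ for the square root rule with $\kappa=N/R$. Appendix A.5 checks that the constants are uniform over our class. Hence all our bounds also hold with the small-batch run as the target, up to an additive $O(1/N)$.

Throughout, constants may depend on $d,K,c_1,c_2,\epsilon_0,t_{\rm w}$ and $\delta$. They never depend on $N$, $R$ or the problem.

## 3 Related Work

**SDEs and scaling rules.** Weak approximation of stochastic optimizers was developed by Li, Tai and E (2019). The SVAG simulation of Li, Malladi and Arora (2021), adapted to Adam by Malladi et al. (2022), gains accuracy by spending more gradients and more rounds. Compagnoni et al. (2024) derive other SDEs and scaling rules. Dang, Wen and Malladi (2026) study failures of hyperparameter transfer experimentally and on noisy quadratics.

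The closest algorithm to ours is that of Wang and Aitchison (2024). They square micro-batch gradients before averaging and prove agreement with small-batch Adam to first order in the step size. We use their statistic. We know of no earlier higher-order guarantee for this SDE at a fixed gradient budget, and of no earlier determination of its optimal order.

**Splitting methods.** Sheng (1989) and Suzuki (1991) showed that splittings with positive coefficients have order at most two. Chin (2005) quantified the obstruction, and inequality (1) below is of that kind. Suzuki (1995) and Chin (1997) reached order four by adding a double commutator. In mechanics, this term can be realized by evaluating the force at a displaced point (Wisdom, Holman and Touma, 1996). We borrow both the factorization and the displacement. Our contribution is to realize the commutator for a diffusion with unknown coefficients, using no additional gradients. Second-order splitting with stochastic gradients was studied for sampling by Chen, Ding and Carin (2015).

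**Oracle lower bounds.** Woodworth et al. (2018) bound the optimization error of parallel methods. Chatterji, Bartlett and Long (2020) and Chen et al. (2026) bound the number of stochastic gradients needed to sample a log-concave law. Cao, Lu and Wang (2020) bound the strong error of simulating underdamped Langevin dynamics with exact gradients. Our lower bound concerns weak error as a function of the number of rounds. Its statistical ingredient is the Cramér–Rao inequality near its case of equality.

## 4 A Fourth-Order Large-Batch Method

### 4.1 Warm-Up: Linear Loss

This subsection is motivation only. Drop the damping and the preconditioner, and let the gradient be an unknown constant $\mu$. Up to sign, the dynamics are $dZ=\mu\,dt+dW$ and $d\theta=Z\,dt$. Thus $\theta_t=\int_0^t(t-r)\,dZ_r$ and $\int_0^1\mathbb E\theta_t\,dt=\mu/6$.

Suppose round $k$ uses a fraction $b_k$ of the data, represents time $\alpha_k$, and yields the increment $\Delta Z_k$. The natural query point is $\sum_{j<k}(\alpha_k-\alpha_j)\Delta Z_j$. Assume that the times have the correct first two moments, so $\sum b_k\alpha_k=\frac12$ and $\sum b_k\alpha_k^2=\frac13$. Put $\bar t_k=\sum_{j<k}b_j+b_k/2$. From $2\alpha_k\bar t_k\le\alpha_k^2+\bar t_k^2$ we get

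$$\sum_{j<k}b_jb_k(\alpha_k-\alpha_j)=\sum_kb_k\alpha_k(2\bar t_k-1)\le\frac16-\frac1{12}\sum_kb_k^3\le\frac16-\frac1{12R^2}.\tag{1}$$

So the queries lag behind the SDE by at least $|\mu|/(12R^2)$ on average. We can remove the lag by displacing them by about $R^{-2}$ times an estimate of $\mu$. But an unbiased estimate has variance at least $1$, so the displacement has variance of order at least $R^{-4}$. This suggests both the method and the barrier.

### 4.2 The Method

Introduce the undamped variables $w=(\tilde m,\tilde u)=(e^{c_1t}D^{-1}m,\ e^{c_2t}D^{-2}u)$ and the state $X=(t,\theta,w)$. The SDE becomes

$$d\theta=p(t,w)\,dt,\qquad d\tilde m=c_1e^{c_1t}(F\,dt+Q\,dW),\qquad d\tilde u=c_2e^{c_2t}\operatorname{diag}(QQ^\top)\,dt.\tag{2}$$

The velocity is a known function:

$$p_i(t,w)=-\tilde a_i(t,\tilde u_i)\,\tilde m_i,\qquad \tilde a_i(t,\tilde u_i)=e^{-c_1t}D_{ii}\,a(t,D_{ii}^2e^{-c_2t}\tilde u_i).$$

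The generator is $\mathcal L=\mathcal T+\mathcal V$, where

$$\mathcal T=\partial_t+p\cdot\partial_\theta,\qquad \mathcal V=c_1e^{c_1t}F\cdot\partial_{\tilde m}+\tfrac12c_1^2e^{2c_1t}\,QQ^\top\!:\partial_{\tilde m}^2+c_2e^{c_2t}\operatorname{diag}(QQ^\top)\cdot\partial_{\tilde u}.$$

The part $\mathcal T$ needs no gradients. The part $\mathcal V$ leaves $\theta$ fixed, so one large batch can simulate it.

**Definition 4.1 (Split Step).** Fix $e,e'\in\mathbb R^d$.

- A *kick* of length $s$ queries $sN$ gradients $g_j$ at $\theta+e$ and sets $G_j=\tau D^{-1}g_j$. It adds $c_1e^{c_1t}\sum_jG_j$ to $\tilde m$ and $c_2e^{c_2t}\sum_jG_j^2$ to $\tilde u$.
- A *flow* of length $s$ adds $\int_t^{t+s}p(r,w)\,dr+se'$ to $\theta$ and adds $s$ to $t$.

A *step* of length $h\in6\tau\mathbb N$ consists of kick $h/6$, flow $h/2$, kick $2h/3$, flow $h/2$, kick $h/6$. It uses three rounds and $hN$ gradients.

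**Definition 4.2 (Corrected Split Adam).** Fix $\delta\in(0,\frac12)$, let $n=\lceil2/\delta\rceil+1$, and let $\rho>0$ be small. Start from $t_0=0$. Step $k$ runs from $t_k$ to $t_{k+1}=t_k+h_k$, where $h_k$ is the largest multiple of $6\tau$ that exceeds neither $\max\{6\tau,\rho^2,\rho t_k\}$ nor $1-t_k$. When $1-t_k<6\tau$, output the current $(\theta,m,u)$.

Call step $k$ *corrected* if $\rho t_k\ge\max\{6\tau,\rho^2\}$. All other steps use $e=e'=0$. In a corrected step, put

$$t^*=t_k+h_k/2,\qquad \ell=\rho^\delta t_k,\qquad p^*=p(t^*,\cdot).$$

For $0\le i\le2n+1$, let $r_i$ be the last grid time not exceeding $t_k-i\ell$. For a function $\psi(w)$, let $\Delta_1\psi$ be the derivative at $t^*$ of the polynomial of degree at most $n$ through the points $(r_i,\psi(w_{r_i}))$, $0\le i\le n$. Define $\Delta_2\psi$ in the same way from $n+1\le i\le2n+1$. The step uses

$$e=\frac{h_k^2}{36}\,\Delta_1p^*,\qquad e'=-\frac{h_k^2}{72}\sum_{l=1}^{2d}(\Delta_2w_l)\,(\Delta_1\partial_{w_l}p^*),\tag{3}$$

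each projected onto the unit ball.

**Theorem 4.3 (Order Four Is Attainable).** For every $d$ and $K$, and all sufficiently small $\rho$, corrected split Adam uses at most $N$ gradients and $O(\rho^{-1}\log\rho^{-1})$ rounds. Its error is $O(\rho^{4-4\delta}+N^{-1})$. Consequently, for every $\delta>0$,

$$\mathcal E(N,R)\le C_\delta\,\big(R^{-4+\delta}+N^{-1}\big).$$

*Proof Sketch.* Without corrections, the leading error of a step is $-\frac{h^3}{72}[\mathcal V,[\mathcal T,\mathcal V]]$. This operator involves derivatives of the unknown $F$ and $Q$, and it contains third derivatives of the test function. Displacing the query produces the derivatives of $F$ and $Q$. The remaining factors have the form $[\mathcal V,\psi]$, and a backward time derivative of $\psi(w)$ reproduces such a factor in expectation. In particular, the correlation between this noisy derivative and the current state supplies the additional derivative of the test function. Appendix A gives the full proof.

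## 5 The Order-Four Barrier

**Theorem 5.1 (No Higher Order Is Attainable).** Fix any $c_1,c_2,t_{\rm w}>0$, $\epsilon_0\ge0$ and $d\ge32$. There are $K$, $C$ and $R_0$ such that, for all $N$ and all $R\ge R_0$,

$$\mathcal E(N,R)\ge\frac1{R^4\log^CR}.$$

The bound holds even if the noise is required to be Gaussian and nondegenerate.

*Proof Sketch.* We build a five-parameter family of problems with two properties. First, every query carries the same total Fisher information, wherever it is made. Second, the final momentum of the SDE records a sufficient statistic for the parameters.

To reproduce the law of this record, a method must collect nearly as much information as the SDE in every direction. The totals agree, so the two information matrices must nearly coincide. This forces the query points to lie within about $\sqrt{\text{error}}$ of the natural points of Section 4.1. It also forces them to have almost no lag. A version of (1) then gives $\sqrt{\text{error}}\ge R^{-2}/\mathrm{polylog}(R)$. Appendix B gives the full proof.

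**Remark 5.2.** The theorem is a worst-case statement at the budget of exactly $N$ gradients that a scaling rule prescribes. As in Malladi et al. (2022), test functions see the whole state, and the ones we use read the momentum. The hard losses have coordinates on widely separated scales, which depend on $N$ and $R$. Theorem 4.3 is uniform over such scales.

## 6 Consequences for the Square Root Scaling Rule

Call a method *mean-only* if each round queries a single point and reveals only the average of the replies. Adam with any choice of hyperparameters and batch sizes is mean-only. The next statement is an elementary application of Le Cam's two-point argument.

**Proposition 6.1.** For a suitable $K$ there is $c>0$ such that every $(N,R)$-method has error at least $c/N$, and every mean-only method has error at least $c/R$.

*Proof.* Let $n=N$ in the first case and $n=R$ in the second. Take $f=0$, $m_0=0$, $u_0=\mathbf 1$, and Gaussian noise with covariance $\operatorname{diag}(1+jn^{-1/2},1,\dots,1)$ for $j\in\{0,1\}$. The method sees at most $n$ independent Gaussian vectors, up to known scale factors. The Kullback–Leibler divergence of the second output law from the first is thus at most $\frac14$, and their total variation distance is at most $\frac12$.

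Under the SDE, the first coordinate of $u$ ends at a deterministic value $u^{(j)}$, with $u^{(1)}-u^{(0)}=(1-e^{-c_2})n^{-1/2}$. Let $\psi_j=x^2/(1+x^2)$, where $x$ is that coordinate minus $u^{(j)}$. The SDE gives $\mathbb E\psi_j=0$ in problem $j$. But $\psi_0+\psi_1\ge c'/n$ everywhere, so the two errors sum to at least $c'/(2n)$. ∎

**Corollary 6.2.** For $d\ge32$ and all sufficiently large $K$, there are $c,C>0$ such that, for every $\delta>0$ and all large $R$,

$$c\Big(\frac1{R^4\log^CR}+\frac1N\Big)\le\mathcal E(N,R)\le C_\delta\Big(\frac1{R^{4-\delta}}+\frac1N\Big).$$

In particular, error $O(1/N)$ is attainable in $N^{1/4+\delta}$ rounds and requires $N^{1/4}/\mathrm{polylog}(N)$ rounds. A mean-only method requires $\Omega(N)$ rounds.

*Proof.* Combine Theorems 4.3 and 5.1 with Proposition 6.1. For the last statements, note that $\mathcal E$ is nonincreasing in $R$. ∎

In the original parameters, the bound $O(\kappa\eta^2)$ improves to $O(\eta^2+(\kappa\eta^2)^{4-\delta})$. The average batch size can grow by a factor of nearly $\eta^{-3/2}$ before the order of the guarantee deteriorates, and this exponent is optimal.

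## 7 Conclusion

At a fixed data budget, the optimal weak order for following the Adam SDE with large batches is four. Positive splittings are limited to order two. Estimating their defect from past gradients squares the error, and the variance of this estimate is a cost that no algorithm avoids.

Our bounds leave a factor $R^{o(1)}$ undetermined. We have not determined the optimal order for well-scaled losses, for test functions of $\theta$ alone, or for larger data budgets. We have also not tracked the dependence on dimension or tested the method on neural networks.

## A Proof for Theorem 4.3

We sum local errors of a solution of the backward Kolmogorov equation, as in Talay and Tubaro (1990).

### A.1 Regularity and Moment Bounds

Both the SDE and the algorithm keep $\tilde u\ge1$. On $[0,1]\times[\frac12,\infty)$, the function $\tilde a_i$ and all its derivatives are bounded uniformly in $D$. Using smooth cutoffs, extend $\tilde a_i$ and the factors $e^{c_jt}$ to all real arguments so that they and their derivatives stay bounded. Then (2) is an autonomous SDE for $X$. Let $P_s$ be its semigroup.

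Put $Y=(\theta,\tilde m)$ and $\omega(X)=(1+|\tilde u|)e^{|Y|}$. Call a smooth function *tame* if it and each of its derivatives are bounded by $C\omega^C$, with $C$ depending on the order of the derivative. Tame functions are closed under products, under differentiation, and under $\mathcal T$ and $\mathcal V$.

**Lemma A.1.** If $\psi$ is tame, then $P_s\psi$ is tame uniformly in $s\in[0,1]$, and $\partial_sP_s\psi=P_s\mathcal L\psi=\mathcal LP_s\psi$.

*Proof.* The drift of $Y$ is bounded by $C(1+|Y|)$. The diffusion coefficient and the drift of $\tilde u$ are bounded. Gronwall's inequality gives $\sup_s|Y_s|\le C(1+|Y_0|+M^*)$, where $M^*$ is the maximal norm of a martingale with bounded quadratic variation. Since $M^*$ has Gaussian tails,

$$\big\|\sup\nolimits_s\omega(X_s)\big\|_{L^q}\le C_q\,\omega(X_0)^C\qquad\text{for every }q<\infty.\tag{4}$$

The drift is not globally Lipschitz, so first cut it off smoothly for large $|Y|$. The bounds that follow, and (4), are uniform in the cutoff. Each derivative $J$ of the solution with respect to $X_0$ solves a linear equation

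$$dJ=(AJ+\varphi)\,ds+\sum_j(B_jJ+\varphi_j)\,dW_j.$$

Here $|A|\le C(1+|Y|)$ and $|B_j|\le C$. The forcing terms $\varphi,\varphi_j$ are bounded by polynomials in $|Y|$ and the derivatives of lower order.

Multiply $J$ by $\exp(-C\int_0^s(1+|Y|))$. The symmetric part of the new drift matrix is negative semidefinite. Itô's formula and Gronwall's inequality therefore bound every moment of the product by moments of the initial value and the forcing. Hölder's inequality and (4) remove the exponential factor. By induction on the order, $\|J_s\|_{L^q}\le C_q\omega(X_0)^{C}$.

The chain rule now bounds every derivative of $P_s\psi$. These bounds survive removal of the cutoff, by (4) and the Arzelà–Ascoli theorem. The identities follow from the semigroup property and Itô's formula, applied to $\psi$ and to $P_s\psi$. ∎

In particular, $U(X)=P_{r-t}\psi(X)$ is tame on $0\le t\le r$ and satisfies $\mathcal LU=0$ there.

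For the rest of this appendix, $O(x)$ denotes a quantity whose $L^q$ norm is at most $C_qx$ for every finite $q$.

**Lemma A.2.** The maximum of $\omega$ over all states visited by the algorithm is $O(1)$. This includes states along flows and after each single gradient of a kick.

*Proof.* We have $G_j=\tau F+\sqrt\tau\,\bar z_j$ and $|e|,|e'|\le1$. The lengths of all kicks and flows sum to at most $2$. Gronwall's inequality gives $\max|Y|\le C(1+M^*)$, where $M^*$ is the maximal norm of the martingale $\sum_jc_1e^{c_1t}\sqrt\tau\,\bar z_j$. By Definition 2.2(3), $M^*$ has Gaussian tails uniformly in $N$. Finally, $|\tilde u|\le C+C\sum_j|G_j|^2=O(1)$. ∎

### A.2 Error of a Single Step

Define

$$\mathcal V_i=[\partial_{\theta_i},\mathcal V],\qquad \mathcal C=[\mathcal V,[\mathcal T,\mathcal V]],\qquad \mathcal B=\sum_i(e_i\mathcal V_i+e_i'\partial_{\theta_i}).$$

Within a step, $e$ and $e'$ are treated as constants.

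**Lemma A.3.** Let $U$ be tame with $\mathcal LU=0$. If a step of length $h$ leads from $X$ to $X^+$, then

$$\mathbb E[U(X^+)\mid\text{past}]-U(X)=h\,P_{h/2}\Big(\mathcal B-\frac{h^2}{72}\mathcal C\Big)U(X)+h\,\big(h^4+\tau+|e|^2+|e'|^2\big)\,O(1).$$

*Proof.* Let $\mathcal V_e$ be $\mathcal V$ with $F$ and $Q$ evaluated at $\theta+e$. Let $\mathcal T_e=\mathcal T+e'\cdot\partial_\theta$, and form $\mathcal L_e$ and $\mathcal C_e$ from these two operators.

*Kicks and flows.* One gradient changes $w$ by $(c_1e^{c_1t}G,\ c_2e^{c_2t}G^2)$, where $G=O(\sqrt\tau)$. Conditionally on the past,

$$\mathbb EG=\tau F,\qquad \mathbb EG^{\otimes2}=\tau QQ^\top+O(\tau^2),\qquad \mathbb EG^{\otimes3}=O(\tau^2).$$

The last estimate uses the skewness bound. Taylor's formula with a fourth-order remainder shows that the expected change of a tame $\psi$ is $\tau\mathcal V_e\psi+O(\tau^2)$.

Sum this over the $sN$ gradients of a kick, and apply the resulting identity again to $\mathcal V_e\psi,\dots,\mathcal V_e^4\psi$. The conditional expectation of $\psi$ after the kick is

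$$\sum_{j\le4}\binom{sN}{j}\tau^j\mathcal V_e^j\psi+O(s^5+s\tau)=\sum_{j\le4}\frac{s^j}{j!}\mathcal V_e^j\psi+O(s^5+s\tau).$$

A flow has the same expansion with $\mathcal T_e$, by Taylor's formula in time.

*Composition.* As formal series in $h$,

$$e^{h\mathcal V/6}e^{h\mathcal T/2}e^{2h\mathcal V/3}e^{h\mathcal T/2}e^{h\mathcal V/6}=\exp\Big(h\mathcal L-\frac{h^3}{72}\mathcal C+\text{terms of degree}\ge5\Big).$$

This identity of Suzuki and Chin follows from two applications of

$$\log(e^{x/2}e^ye^{x/2})=x+y-\tfrac1{24}[x,[x,y]]+\tfrac1{12}[y,[y,x]]+\text{terms of degree}\ge5.$$

The coefficient of $[\mathcal T,[\mathcal T,\mathcal V]]$ is $-\frac1{36}+\frac1{36}=0$. That of $[\mathcal V,[\mathcal V,\mathcal T]]=-\mathcal C$ is $\frac1{27}-\frac1{216}-\frac1{54}=\frac1{72}$. Composing the five expansions therefore gives

$$\mathbb E[U(X^+)\mid\text{past}]=\sum_{j\le4}\frac{h^j}{j!}\mathcal L_e^jU-\frac{h^3}{72}\Big(\mathcal C_e+\frac h2(\mathcal L_e\mathcal C_e+\mathcal C_e\mathcal L_e)\Big)U+O(h^5+h\tau).$$

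*Expansion in the corrections.* Put $\zeta=|e|+|e'|$. Since $\mathcal LU=0$, the function $\mathcal L_eU$ equals $\mathcal BU$ plus $\zeta^2$ times a tame function. Any other replacement of $\mathcal L_e$ or $\mathcal C_e$ by $\mathcal L$ or $\mathcal C$ gains a factor $\zeta$ in the error. Hence the right side equals

$$U+h\Big(1+\frac h2\mathcal L\Big)\Big(\mathcal B-\frac{h^2}{72}\mathcal C\Big)U+(h^5+h\tau+h^3\zeta+h\zeta^2)\,O(1).$$

On tame functions, $1+\frac h2\mathcal L=P_{h/2}+O(h^2)$. Finally, $h^2\zeta\le h^4+\zeta^2$. ∎

### A.3 Recovering the Commutator from Past States

**Lemma A.4.** We have

$$\mathcal C=\sum_i\Big(2[\mathcal V,p_i]\,\mathcal V_i-\sum_l[\mathcal V,w_l]\,[\mathcal V,\partial_{w_l}p_i]\,\partial_{\theta_i}\Big).$$

*Proof.* The operators $\mathcal V$, $\mathcal V_i$ and $[\partial_t,\mathcal V]$ differentiate only in $w$, and their coefficients do not depend on $w$. They therefore commute with one another. We have

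$$[\mathcal T,\mathcal V]=[\partial_t,\mathcal V]+\sum_i\big(p_i\mathcal V_i-[\mathcal V,p_i]\partial_{\theta_i}\big).$$

Commuting once more with $\mathcal V$ gives

$$\mathcal C=\sum_i\big(2[\mathcal V,p_i]\mathcal V_i-[\mathcal V,[\mathcal V,p_i]]\,\partial_{\theta_i}\big).$$

Fix $i$, and let $\mathcal M=[\mathcal V,\tilde m_i]$ and $\nu=[\mathcal V,\tilde u_i]$. The operator $\mathcal M$ commutes with $\mathcal V$ and with functions of $(t,\theta,\tilde u)$, while $\nu$ is a function of $(t,\theta)$. With primes denoting derivatives in $\tilde u_i$,

$$[\mathcal V,[\mathcal V,\tilde a_i\tilde m_i]]=2\tilde a_i'\nu\mathcal M+\tilde a_i''\nu^2\tilde m_i=\mathcal M\,[\mathcal V,\tilde a_i]+\nu\,[\mathcal V,\tilde a_i'\tilde m_i].$$

Since $p_i=-\tilde a_i\tilde m_i$, this says that $[\mathcal V,[\mathcal V,p_i]]=\sum_l[\mathcal V,w_l][\mathcal V,\partial_{w_l}p_i]$. ∎

If step $k$ is corrected, then $h_j\le\rho t_k=\rho^{1-\delta}\ell$ for all $j\le k$. For small $\rho$, the nodes $r_i$ therefore exist, are at least $\ell/2$ apart, and lie within $(2n+3)\ell$ of $t^*$. The weights defining $\Delta_1$ and $\Delta_2$ are thus deterministic and at most $C/\ell$ in absolute value.

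**Lemma A.5.** Let $\psi_1(w)$, $\psi_2(w)$ and $V(X)$ be tame. If $\Delta_1$ and $\Delta_2$ are computed from a solution $X$ of the SDE, then

$$\mathbb E\big[(\Delta_1\psi_1)V(X_{t^*})\big]=\mathbb E\big([\mathcal V,\psi_1]V\big)(X_{t^*})+O(\ell^n),$$

$$\mathbb E\big[(\Delta_2\psi_2)(\Delta_1\psi_1)V(X_{t^*})\big]=\mathbb E\big([\mathcal V,\psi_2][\mathcal V,\psi_1]V\big)(X_{t^*})+O(\ell^{n-1}).$$

*Proof.* On the triangle $0\le r\le r'\le t^*$, define

$$H(r,r')=\mathbb E[\psi_2(w_r)\psi_1(w_{r'})V(X_{t^*})]=P_r\big(\psi_2P_{r'-r}(\psi_1P_{t^*-r'}V)\big)(X_0).$$

By Lemma A.1, $H$ has bounded derivatives of every order up to the boundary. Differentiating in $r$ replaces $\psi_2$ by $[\mathcal L,\psi_2]$, and differentiating in $r'$ replaces $\psi_1$ by $[\mathcal L,\psi_1]$. Functions of $w$ commute with $\mathcal T$. So $\partial_r\partial_{r'}H(t^*,t^*)$ is the main term in the second claim.

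All nodes of $\Delta_2$ precede those of $\Delta_1$. The left side of that claim is therefore a linear combination of values of $H$ on the triangle, with weights at most $C/\ell^2$. This combination computes $\partial_r\partial_{r'}$ at $(t^*,t^*)$ exactly for the degree-$n$ Taylor polynomial of $H$. The Taylor remainder at the nodes is $O(\ell^{n+1})$, which proves the second claim. The first follows from the same argument in one variable. ∎

### A.4 Summing the Errors

Write $\hat X_r$ for the state of the algorithm at grid time $r$, and put $\vartheta=\rho^{2-2\delta}$. In a corrected step, $h_k^2\le h_k^2/\ell\le h_k^2/\ell^2\le\vartheta$. Hence the vectors in (3) are $O(\vartheta)$. Projection moves a vector $e$ by at most $|e|^2=O(\vartheta^2)$, so we may use the unprojected vectors in Lemma A.3.

*A preliminary bound.* Let $r\le r'$ be grid times and let $\psi$ be tame. Summing Lemma A.3 for $U=P_{r'-t}\psi$, without using any cancellation, gives

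$$\mathbb E[\psi(\hat X_{r'})\mid\text{past at }r]=P_{r'-r}\psi(\hat X_r)+O(\vartheta+\tau).$$

Apply this three times, starting from the latest time. For tame functions and grid times $r\le r'\le r''$, we obtain

$$\mathbb E[\psi_1(\hat X_r)\psi_2(\hat X_{r'})\psi_3(\hat X_{r''})]=\mathbb E[\psi_1(X_r)\psi_2(X_{r'})\psi_3(X_{r''})]+O(\vartheta+\tau).\tag{5}$$

*Cancellation.* Now let $\psi$ be a test function, written in the variables $X$, and let $U=P_{1-t}\psi$. Put

$$B_k=P_{h_k/2}\Big(\mathcal B-\frac{h_k^2}{72}\mathcal C\Big)U(\hat X_{t_k}).$$

By Lemma A.3, step $k$ changes $\mathbb EU(\hat X)$ by $h_k\,\mathbb EB_k+h_k\,O(\vartheta^2+\tau)$. In an uncorrected step, $h_k\le\max\{6\tau,\rho^2\}$, so $\mathbb EB_k=O(\rho^4+\tau)$.

In a corrected step, $B_k$ is a linear combination of boundedly many products of the form (5), with coefficients at most $C\vartheta$. Replacing the algorithm by the SDE thus changes $\mathbb EB_k$ by $O(\vartheta^2+\tau)$. Under the SDE, the Markov property turns this expectation into

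$$\mathbb E\Big[\sum_i\big(e_i\,\mathcal V_iU+e_i'\,\partial_{\theta_i}U\big)(X_{t^*})-\frac{h_k^2}{72}\,\mathcal CU(X_{t^*})\Big].$$

Insert (3) and apply Lemma A.5. Since $\mathcal V$ does not differentiate in $t$, we may replace $p^*$ by $p$ at time $t^*$. The main terms then cancel by Lemma A.4. What remains is $O(h_k^2\ell^{n-1})=O(\rho^{2+\delta(n-1)})=O(\rho^4)$.

Summing over the steps gives a total error of $O(\vartheta^2+\tau)$. The algorithm stops within $6\tau$ of time $1$, where $U=\psi+O(\tau)$. This proves the error bound.

Every step except possibly the last has $h_k\ge\frac12\max\{\rho^2,\rho t_k\}$, so there are $O(\rho^{-1}\log\rho^{-1})$ steps. For large $R$, choose $\rho=C\log R/R$ and rename $\delta$ to obtain the bound on $\mathcal E(N,R)$. For bounded $R$, that bound holds because test functions are bounded. ∎

### A.5 Uniformity of the First-Order Bounds

In the variables $X$, one step of discrete Adam has increment

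$$\big(\tau,\ \tau p,\ c_1e^{c_1t}G,\ c_2e^{c_2t}G^2\big),$$

plus a remainder that is $O(\tau^{3/2})$ and has conditional mean $O(\tau^2)$. For large $N$ the run keeps $\tilde u\ge\frac12$, and the proof of Lemma A.2 applies to it. The moment computation in Lemma A.3 shows that a tame $U$ changes in expectation by $\tau\mathcal LU+O(\tau^2)$. Summing with $\mathcal LU=0$ gives error $O(1/N)$, uniformly over the class.

Averaging $\kappa$ replies produces an oracle in the same class with $N$ replaced by $N/\kappa$. So the square root rule has error $O(\kappa/N)$.

## B Proof for Theorem 5.1

It suffices to treat $d=32$, since we can add coordinates with zero gradient and independent unit noise. Fix an $(N,R)$-method, and put

$$\varepsilon=(\text{its error})+R^{-5},\qquad L=\log R.$$

We may assume that $\varepsilon\le1$ and that $R$ is large. Write $x\lesssim y$ if $x\le L^Cy$ for a constant $C$. Write $x\approx y$ if $|x-y|\lesssim\varepsilon$.

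### B.1 A Reduced Task

Define functions on $[0,1]$ by $s^*(0)=A(0)=0$, $\bar u(0)=1$ and

$$\frac{ds^*}{dt}=\frac{\sqrt{\gamma_2}}{\gamma_1}\,e^{c_2t/2},\qquad \frac{d\bar u}{dt}=c_2(e^{-2c_1t}-\bar u),\qquad \frac{dA}{dt}=\frac{c_1e^{-c_1t}\sqrt{\gamma_2}}{\gamma_1\sqrt{\bar u}}.$$

Both $s^*$ and $A$ are smooth with positive derivative. Choose a smooth, compactly supported function $\mathsf t$ with $\mathsf t(s^*(t))=t$ on $[0,1]$. Extend $A$ to an increasing diffeomorphism of $\mathbb R$. Let $B(t)=\int_0^tA$, and let $\Phi$ be the Legendre transform of $B$. Then $\Phi$ is smooth and

$$\alpha t\le\Phi(\alpha)+B(t),\qquad\text{with equality when }\alpha=A(t).\tag{6}$$

Fix a smooth, compactly supported $\chi$ with $\chi(x)=x$ on $[-1,1]$, and let $\chi_L(x)=L\chi(x/L)$. For $q=(s,x)\in\mathbb R^2$, define five features

$$\phi(q)=(\phi_0,\dots,\phi_4)=\big(1,\ \alpha,\ \xi,\ \Phi(\alpha),\ \phi_4\big),\qquad \alpha=A(\mathsf t(s)),\quad \xi=\chi_L(x).$$

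The last feature is positive and is chosen so that

$$|\phi(q)|^2=C_0L^2\quad\text{for every }q.\tag{7}$$

The constant $C_0$ is large enough that $\phi_4\ge L$. Then $\phi/L$ and all its derivatives are bounded independently of $L$. The unknown parameter $\lambda$ ranges over the cube $[-1/L,1/L]^5$, and we put $b=\lambda\cdot\phi$.

In the *reduced task*, a query at $q$ returns $b(q)+\sqrt N z_0$, with $z_0$ standard normal. The target process is

$$dZ_t=b(q_t^*)\,dt+dW_t,\qquad q_t^*=(s^*(t),x_t^*),\qquad x_t^*=\int_0^t(A(t)-A(r))\,dZ_r.\tag{8}$$

The goal is to reproduce the law of its *record*

$$\Big(\frac1L\int_0^1\phi(q_t^*)\,dZ_t,\ \ \frac1{L^2}\int_0^1\phi\phi^\top(q_t^*)\,dt\Big)\in\mathbb R^{30}.$$

The tests are the functions $\chi(y_i/L)$ and $\chi(y_i/L)\chi(y_j/L)$ of $y\in\mathbb R^{30}$.

**Lemma B.1.** For a suitable $K$, independent of $N$ and $R$, the given method yields an $(N,R)$-method for the reduced task with error at most $\varepsilon$ for every $\lambda$ and every test.

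*Proof.* Write $\theta=(s,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^{30}$. The coordinate $s$ will act as a clock, and the momentum of $y$ will hold the record. Put

$$\varsigma(s)=e^{-c_1\mathsf t(s)},\qquad \pi_1=\frac{e^{c_1}}{c_1}\,(\phi/L,\ 0),\qquad \pi_0=\frac{e^{c_1}}{c_1}\,(0,\ \phi\phi^\top/L^2).$$

For a large number $M$, take $D=\operatorname{diag}(M^6,M^3,1,\dots,1)$, $D^{-1}m_0=(-1,0,\dots,0)$ and

$$f=-M^6s-M^3\varsigma(s)\int_0^x\chi_M'(x')\,b(s,x')\,dx'+\varsigma(s)\,\chi_M(y)\cdot(\pi_0+b\pi_1)(s,x).$$

Here $\chi_M$ acts coordinatewise. The integral and $\chi_M(y)$ are $O(M)$ everywhere, as are their derivatives. Hence $F=F_0+bF_1+O(M^{-2})$, uniformly and with all derivatives, where

$$F_0=\big(-1,\ 0,\ \varsigma\,\chi_M'(y)\odot\pi_0\big),\qquad F_1=\big(0,\ -\varsigma\,\chi_M'(x),\ \varsigma\,\chi_M'(y)\odot\pi_1\big).$$

Let the noise be $\bar z=F_1z_0+M^{-1}z'$, with $(z_0,z')$ standard normal in $\mathbb R^{33}$. These problems lie in $\mathcal P(32,K)$ for some $K$ independent of $M,L,N$ and $\lambda$. Enlarge $K$ so that the tests above, applied to the momentum of $y$, are test functions.

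*Simulating the oracle.* A reply $g$ satisfies

$$D^{-1}g=F_0+F_1\,(b+\sqrt Nz_0)+\sqrt N M^{-1}z'+O(M^{-2}).$$

The functions $F_0$ and $F_1$ do not depend on $\lambda$. Without the last term, this reply can therefore be generated from one reduced query at $(s,x)$. Because of the independent Gaussian $z'$, dropping that term changes the law by at most $C/M$ in total variation. By coupling the replies one at a time, the simulated output is within $CN/M$ of the true output in total variation.

*Identifying the target.* Write the SDE in the variables $(\theta,D^{-1}m,D^{-2}u)$, whose last block stays at least $e^{-c_2}$. As $M\to\infty$, its coefficients converge locally uniformly on this region, with common local Lipschitz and linear growth bounds. All of this is uniform in $\lambda$. Stopping on a large ball and applying Gronwall's inequality gives convergence of the solutions in probability, uniformly in $\lambda$.

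In the limit, $\chi_M'$ becomes $1$, the noise $z'$ disappears, and $\epsilon_0$ disappears from the coordinates $s$ and $x$. Put $dZ=b\,dt+dW$. The limit system can be solved one block at a time.

- The coordinate $s$ has momentum $-1$ and second moment $e^{-c_2t}$. So $s_t=s^*(t)$ and $\varsigma(s_t)=e^{-c_1t}$.
- The coordinate $x$ has momentum $-c_1e^{-c_1t}Z_t$ and second moment $\bar u(t)$. So $dx=A'(t)Z_t\,dt$, which is (8).
- The momentum of $y$ at time $1$ is $c_1e^{-c_1}\int_0^1(\pi_1\,dZ+\pi_0\,dt)$, which is the record.

The reduced method runs the simulation and outputs the momentum of $y$. Choose $M$ so large that the two approximations together cost at most $R^{-5}$. ∎

### B.2 Likelihoods and Their Derivatives

We may assume that the reduced method has exactly $R$ rounds, some possibly empty. By padding the last round, we may also assume that it makes exactly $N$ queries.

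Under a reference measure $\mathbb P_0$, let $Z$ be a Brownian motion independent of the method's random seed. Give the method $N(Z_{j/N}-Z_{(j-1)/N})$ as its $j$th reply. For $t\in((j-1)/N,j/N]$, let $q_t$ be its $j$th query.

Round $k$ occupies an interval $(T_{k-1},T_k]$. For $t$ in this interval, put

$$\underline t=T_{k-1},\qquad \bar t=\tfrac12(T_{k-1}+T_k).$$

The size and the queries of a round are determined at its start. So $\underline t$ is a stopping time, and $q_t$ is known at time $\underline t$. Define

$$S(t)=\int_0^t\phi(q_r)\,dZ_r,\qquad I(t)=\int_0^t\phi\phi^\top(q_r)\,dr,\qquad \Lambda_t(\lambda)=\exp\big(\lambda\cdot S(t)-\tfrac12\lambda^\top I(t)\lambda\big).$$

By Girsanov's theorem, $\mathbb P_\lambda=\Lambda_1(\lambda)\,\mathbb P_0$ describes the method on problem $\lambda$. A star denotes the same objects built from $q^*$ in place of $q$. Then $\mathbb P_\lambda^*$ describes the target (8).

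**Lemma B.2.** Let $\Xi$ and $\Xi^*$ be random variables that do not depend on $\lambda$, with $\mathbb E_0[\Xi^2+\Xi^{*2}]\lesssim1$. If $\mathbb E_\lambda\Xi\approx\mathbb E_\lambda^*\Xi^*$ uniformly on the cube, then the same holds for their first and second derivatives in $\lambda$.

*Proof.* For complex $\lambda$ with $\|\lambda\|_\infty\le3/L$, we have $|\lambda\cdot\phi|\le C$. So the likelihoods are bounded in $L^2(\mathbb P_0)$. As a function of $L\lambda$, the difference $\mathbb E_0[\Xi\Lambda_1-\Xi^*\Lambda_1^*]$ is therefore holomorphic on the polydisc of radius $3$, with modulus $\lesssim1$.

Truncate its Taylor series at total degree $n=\lceil L^2\rceil$. By Cauchy's estimates, the remainder and its first two derivatives are at most $L^C2^{-n}\le\varepsilon$ on $[-1,1]^5$. The truncation is thus a polynomial of modulus $\lesssim\varepsilon$ there. Markov's inequality states that $\max_{[-1,1]}|P'|\le n^2\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $n$. Applying it in each coordinate proves the claim. ∎

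### B.3 Matching the Fisher Information

Let $\mathcal I(\lambda)=\mathbb E_\lambda I(1)$ and $\mathcal I^*(\lambda)=\mathbb E_\lambda^*I^*(1)$.

**Lemma B.3.** Uniformly on the cube, $\mathcal I(\lambda)\approx\mathcal I^*(\lambda)$.

*Proof.* Apply $\chi_L$ to each output coordinate, and multiply the two blocks by $L$ and $L^2$. Call the result $(\hat S,\hat I)$. Its entries have modulus $\lesssim1$.

The coordinates of the target record have Gaussian tails, uniformly in $L$ and $\lambda$. Truncating them by $\chi_L$ changes their first two moments by at most $Ce^{-cL^2}$. By Lemma B.1, all first and second moments of $(\hat S,\hat I)$ under $\mathbb P_\lambda$ are therefore $\approx$ those of $(S^*(1),I^*(1))$ under $\mathbb P^*_\lambda$.

Let $\Gamma=S(1)-I(1)\lambda$ be the score of the method's observations. Define $\Gamma^*$ in the same way, and put $\hat\Gamma=\hat S-\hat I\lambda$. Itô's isometry gives

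$$\mathbb E_\lambda\Gamma\Gamma^\top=\mathcal I,\qquad \mathbb E^*_\lambda\Gamma^*\Gamma^{*\top}=\mathcal I^*.$$

The matching of second moments gives $\mathbb E_\lambda\hat\Gamma\hat\Gamma^\top\approx\mathcal I^*$.

Next, differentiate the first moments of $\hat S$ and $\hat I$, using Lemma B.2 and the identity $\nabla_\lambda\mathbb E_\lambda\Xi=\mathbb E_\lambda[\Xi\,\Gamma]$. Taking linear combinations of the results gives $\mathbb E_\lambda\hat\Gamma\Gamma^\top\approx\mathcal I^*$. Therefore

$$\mathbb E_\lambda(\Gamma-\hat\Gamma)(\Gamma-\hat\Gamma)^\top\approx\mathcal I-\mathcal I^*.$$

By (7), the right side has trace zero. The left side is thus a positive semidefinite matrix with trace $\lesssim\varepsilon$, so all its entries are $\approx0$. The same then holds for the right side. ∎

Write $\langle H\rangle=\mathbb E_0\int_0^1H_t\,dt$. Optional stopping gives

$$\mathcal I_{ij}(\lambda)=\big\langle\phi_i\phi_j(q_t)\,\Lambda_{\underline t}(\lambda)\big\rangle,\qquad \mathcal I^*_{ij}(\lambda)=\big\langle\phi_i\phi_j(q_t^*)\,\Lambda^*_t(\lambda)\big\rangle.$$

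By Lemma B.2, we may differentiate Lemma B.3 up to twice at $\lambda=0$. This yields

$$\big\langle\phi_i\phi_j(q_t)\,H(\underline t)\big\rangle\approx\big\langle\phi_i\phi_j(q_t^*)\,H^*(t)\big\rangle\qquad\text{for }H\in\{1,\ S_k,\ S_kS_l-I_{kl}\}.\tag{9}$$

Since $\phi_0=1$, the products $\phi_i\phi_j$ include $1,\ \alpha,\ \alpha^2,\ \xi,\ \alpha\xi,\ \xi^2$ and $\Phi(\alpha)$. In particular,

$$\langle\alpha\rangle\approx\int_0^1A,\qquad \langle\alpha^2\rangle\approx\int_0^1A^2,\qquad \langle\Phi(\alpha)\rangle\approx\int_0^1\Phi(A).\tag{10}$$

### B.4 Locating the Query Points

From now on, $\alpha$ and $\xi$ are evaluated at $q_t$, while $S$ and $I$ are evaluated at $\underline t$. Define

$$\Theta_t=\alpha S_0-S_1=\int_0^{\underline t}(\alpha_t-\alpha_r)\,dZ_r.$$

This is the natural query point of Section 4.1. Its counterpart for the target is exactly $x_t^*$. So the counterpart of $\xi-\Theta$ is $\chi_L(x_t^*)-x_t^*$, whose mean square is at most $Ce^{-cL^2}$.

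**Lemma B.4.** $\langle(\xi-\Theta)^2\rangle\lesssim\varepsilon$.

*Proof.* Expanding both squares gives

$$(\xi-\Theta)^2-\int_0^{\underline t}(\alpha_t-\alpha_r)^2dr=\xi^2-2\alpha\xi S_0+2\xi S_1+\alpha^2(S_0^2-I_{00})-2\alpha(S_0S_1-I_{01})+(S_1^2-I_{11}).$$

Every term on the right is covered by (9). Comparing with the same identity for the target, we obtain

$$\langle(\xi-\Theta)^2\rangle\approx\Big\langle\int_0^{\underline t}(\alpha_t-\alpha_r)^2dr\Big\rangle-\Big[\int_0^1A^2-\Big(\int_0^1A\Big)^2\Big].$$

Enlarge the inner range of integration to $[0,t]$ and use Jensen's inequality. The first term on the right is then at most

$$\mathbb E_0\Big[\int_0^1\alpha_t^2\,dt-\Big(\int_0^1\alpha_t\,dt\Big)^2\Big]\le\langle\alpha^2\rangle-\langle\alpha\rangle^2.$$

By (10), this is $\approx\int_0^1A^2-(\int_0^1A)^2$. ∎

**Lemma B.5.** Let $a_0=\min_{[0,1]}A'>0$. Then

$$\langle(\xi-\Theta)S_0\rangle\ge\frac{a_0}{12R^2}-L^C\varepsilon.$$

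*Proof.* This time we use the identity

$$(\xi-\Theta)S_0+\int_0^{\underline t}(\alpha_t-\alpha_r)\,dr=\xi S_0-\alpha(S_0^2-I_{00})+(S_0S_1-I_{01}),$$

whose right side is again covered by (9). A time in round $k$ has measure $T_{k-1}$ of earlier rounds before it and measure $1-T_k$ of later rounds after it. Hence

$$\int_0^1\!\int_0^{\underline t}(\alpha_t-\alpha_r)\,dr\,dt=\int_0^1\alpha_t(2\bar t-1)\,dt.$$

For the target, the corresponding double integral is $\int_0^1A(t)(2t-1)\,dt$. Using (9), (10) and (6), we get

$$\begin{aligned}\langle(\xi-\Theta)S_0\rangle&\approx2\int_0^1tA(t)\,dt-2\langle\alpha\bar t\,\rangle\\&\ge2\int_0^1\big(\Phi(A)+B\big)\,dt-2\langle\Phi(\alpha)+B(\bar t)\rangle\\&\approx2\langle B(t)-B(\bar t)\rangle.\end{aligned}$$

We have $B''\ge a_0$ on $[0,1]$, and $\bar t$ is the midpoint of its round. So the integral of $B(t)-B(\bar t)$ over round $k$ is at least $a_0(T_k-T_{k-1})^3/24$. The $R$ round lengths sum to $1$, so their cubes sum to at least $R^{-2}$. ∎

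*Proof for Theorem 5.1.* We have $\langle S_0^2\rangle=\langle\underline t\rangle\le1$. Lemmas B.4 and B.5 and the Cauchy–Schwarz inequality give

$$\frac{a_0}{12R^2}\le\langle(\xi-\Theta)^2\rangle^{1/2}+L^C\varepsilon\lesssim\sqrt\varepsilon.$$

Thus $\varepsilon\ge R^{-4}L^{-C}$ for some constant $C$. The error of the original method is $\varepsilon-R^{-5}$, which is at least $R^{-4}L^{-C-1}$ for large $R$. ∎
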